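\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{tw}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{frontmatter}

\title{On Necessary and Sufficient Conditions for Geometric Ergodicity of Skewed SV-CHARME models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geometric ergodicity of nonparametric volatility models is usually obtained from moment inequalities that are only sufficient. We prove that a non-degenerate skewed SV-CHARME model of any order, with measurable coefficients of linear growth, is geometrically ergodic if and only if its Lyapunov exponent at infinity is negative. Neither continuity nor asymptotic homogeneity is assumed. We also relate this property to the stationary tail and to an $L^2$ spectral gap, and we find exact polynomial rates in cases where it fails.
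\end{abstract}

\begin{keyword}
Markov switching\sep geometric ergodicity\sep Lyapunov exponent\sep spectral gap\sep polynomial ergodicity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Financial returns are skewed, their volatility depends on their past, and their dynamics may change abruptly. Conditional heteroscedastic autoregressive mixtures of experts (CHARME) describe such changes by letting a hidden Markov chain choose among several nonparametric autoregressions. Stockis, Franke and Tadjuidje Kamgaing (2010) \cite{SFT} gave a sufficient condition for their geometric ergodicity. Rydlewski and Snarska (2012) \cite{RS} added a skewness term. They showed that the resulting SV-CHARME model of order one is geometrically ergodic if, far from the origin, its second moment contracts in one step, and they asked whether polynomial ergodicity can also occur.

Other sufficient conditions are due to Yao and Attali (2000) \cite{YA} for switching autoregressions with additive noise. G\'omez Garc\'ia, Fadili and Chesneau (2020) \cite{GFC} proved weak dependence of CHARME models with Lipschitz coefficients. The work closest to ours is that of Cline and Pu (2004) \cite{CP}, continued by Cline (2007) \cite{Cl}. Cline and Pu showed that a threshold AR-ARCH model is geometrically ergodic when a Lyapunov exponent is negative and transient when it is positive. Their method needs piecewise continuous, asymptotically homogeneous coefficients, so that one limiting chain on the sphere describes all large scales. A nonparametric model has in general no such limit. In the converse direction, Mengersen and Tweedie (1996) \cite{MeT} and Jarner and Tweedie (2003) \cite{JT} showed that geometric ergodicity of random-walk-type chains forces exponential stationary tails. That condition is necessary, but not sufficient.

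Rates of convergence matter mainly because of the limit theorems they provide. For reversible chains, Roberts and Rosenthal (1997) \cite{RR} identified geometric ergodicity with an $L^2$ spectral gap, which gives a central limit theorem for every square integrable function. Without reversibility both conclusions can fail (H\"aggstr\"om, 2005 \cite{Ha}; Kontoyiannis and Meyn, 2012 \cite{KM}). Slower rates were studied by Menshikov and Popov (1995) \cite{MP} for countable chains with asymptotically zero drift, and Meitz and Saikkonen (2022) \cite{MS} gave polynomial upper bounds for autoregressions with ARCH errors.

Our aim is a condition for geometric ergodicity that is both necessary and sufficient in the nonparametric model. Theorem~\ref{t1} shows that, under a non-degeneracy assumption, the model is geometrically ergodic exactly when some moment contracts in some number of steps. Sufficiency follows by known arguments (Tj{\o}stheim, 1990 \cite{Tj}; Cline and Pu, 2004 \cite{CP}). The new part is necessity. Theorem~\ref{t2} adds two further characterizations, and Theorem~\ref{t3} with its corollary answers the question on polynomial ergodicity.

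\section{The Skewed SV-CHARME model and its ergodicity}

Let $p\ge1$, let $Y_t=(X_t,\dots,X_{t-p+1})$, and let $\{Q_t\}$ take values in $\{1,\dots,K\}$. The model is
\begin{equation}\label{model}
X_t=m_{Q_t}(Y_{t-1})+\sigma_{Q_t}(Y_{t-1})\epsilon_t+A_{Q_t}(Y_{t-1})\iota_t^2 .
\end{equation}
For a vector or a number $x$ we write $\|x\|=\max_l|x_l|$ and $\br x=\max(1,\|x\|)$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Model definition}

\begin{ass}\label{a1}
$\{Q_t\}$ is an irreducible aperiodic Markov chain with transition matrix $(a_{ik})$. Each of $\{\epsilon_t\}$ and $\{\iota_t\}$ is iid, and the three sequences are independent.
\end{ass}

\begin{ass}\label{a2}
The densities $f$ of $\epsilon_t$ and $g$ of $\iota_t$ exist and are bounded away from zero on compact sets. For some $s_0>0$, $E|\epsilon_t|^{s_0}+E|\iota_t|^{2s_0}<\infty$.
\end{ass}

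\begin{ass}\label{a3}
The functions $m_k$, $\sigma_k>0$ and $A_k\ge0$ are Borel, and $\sigma_k$ is bounded away from zero on compact sets. For some $M\ge1$,
\[
S_k(x):=|m_k(x)|+\sigma_k(x)+A_k(x)\le M\br x .
\]
\end{ass}

The next assumption is not needed for sufficiency.

\begin{ass}\label{a4}
The densities $f,g$ are bounded, $a_{11}>0$, and:

(a) $1+S_1(x)\ge c\br x$, and $1+S_k(x)+\sum_{l<p}|x_l|\ge c\br x$ for every $k$;

(b) for each $\delta>0$, the ratio $\sigma_1(x)/\br x$ is bounded away from zero on the set $\{x:\min_l\br{x_l}\ge\delta\br x\}$.
\end{ass}

Thus one regime has volatility of ARCH type, and no regime ignores the last lag. For instance, regimes $2,\dots,K$ may be homoscedastic linear autoregressions of exact order $p$. For $K=1$, $A_1=0$ and $p>1$, our four assumptions follow from Assumptions A.1--A.5 of \cite{CP}.

The process $Z_t=(Q_t,Y_t)$ is a Markov chain. We denote its kernel by $P$ and its states by $z=(i,x)$. It is \emph{geometrically ergodic} if there are an invariant probability $\pi$ and $\varrho<1$ such that $\sup_n\varrho^{-n}\tv{P^n(z,\cdot)-\pi}<\infty$ for every $z$, where $\tv{\mu}=\sup_B|\mu(B)|$. Following \cite{CP}, we define the Lyapunov exponent
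\[
\gamma=\liminf_{n\to\infty}\frac1n\limsup_{\|x\|\to\infty}\max_i
E_{(i,x)}\log\frac{\br{Y_n}}{\br x}.
\]
Put $W_s(z)=\br x^s$. The \emph{scale} of $z$ is $J(z)=\lceil\log_2\br x\rceil$, and $J_t=J(Z_t)$. For $j\ge0$, let $\nu_j$ be the uniform probability on $\{1\}\times(2^{j-1},2^j]^p$. It is carried by $\{J=j\}$.

\begin{lem}\label{l1}
Under Assumptions \ref{a1}--\ref{a3}, $\{Z_t\}$ is $\varphi$-irreducible and aperiodic, and bounded sets are small. For $s\le s_0$ we have $PW_s\le\omega(s)W_s$, where $\omega(s)<\infty$ and $\omega(s)\to1$ as $s\to0$.

If Assumption \ref{a4} also holds, there are $\kappa,\eta>0$ and $N\ge1$ such that for all $z$
\begin{align}
E_ze^{\kappa|J_n-J_0|}&\le C^n &&(n\ge1),\label{jump}\\
P^N(z,\cdot)&\ge\eta\,\nu_l &&(l\ge0,\ |l-J(z)|\le1).\label{minor}
\end{align}
\end{lem}

\noindent Proof. 1. Assumption \ref{a3} gives
\begin{equation}\label{up}
\br{Y_1}\le\Xi\br{Y_0},\qquad \Xi=M\max(1,|\epsilon_1|,\iota_1^2),
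\end{equation}
so we can take $\omega(s)=E\Xi^s$. Given $Q_t=k$ and $Y_{t-1}=y$, the density of $X_t$ at $u$ is at least
\begin{equation}\label{dens}
\frac{P(\iota_1^2\le1)}{\sigma_k(y)}\inf_{0\le v\le1}
f\Big(\frac{u-m_k(y)-A_k(y)v}{\sigma_k(y)}\Big).
\end{equation}
This is bounded away from zero for bounded $(u,y)$. Hence, for every bounded set $B$ and every large $n$, $P^n(z,\cdot)\ge c_{B,n}\nu_0$ for $z\in B$, with $c_{B,n}>0$. This proves the first part.

2. Let Assumption \ref{a4} hold. If $\varsigma,\beta\ge0$ and $|\mu|+\varsigma+\beta=1$, then
\[
P(|\mu+\varsigma\epsilon_1+\beta\iota_1^2|\le\delta)\le C\delta^{c}.
\]
Indeed, if $\varsigma\ge\sqrt\delta$ or $\beta\ge\sqrt\delta$, we condition on the other innovation, and boundedness of the densities gives $C\delta^{1/2}$ or $C\delta^{1/4}$. Otherwise, for small $\delta$, the event forces $|\epsilon_1|+\iota_1^2\ge1/(2\sqrt\delta)$, and Markov's inequality applies.

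It follows that $P_z(\br{X_1}\le\delta(1+S_k(x))\mid Q_1=k)\le C\delta^c$. Since $p\br{Y_1}\ge\br{X_1}+\sum_{l<p}|x_l|$, part (a) yields
\begin{equation}\label{down}
\begin{aligned}
P_z(\br{Y_1}\le\delta\br x\mid Q_1=k)&\le C\delta^c,\\
P_z(\br{X_1}\le\delta\br x\mid Q_1=1)&\le C\delta^c .
\end{aligned}
\end{equation}
Together with \eqref{up} and the Markov property, this gives \eqref{jump}.

3. Choose $n_0$ with $P(Q_{n_0+1}=1\mid Q_0=i)>0$ for all $i$, and let $N=n_0+2p$. The event $Q_{n_0+1}=\dots=Q_N=1$ has probability at least $c$. Condition on any path of regimes in this event, and let $j=J(z)$.

By \eqref{up} and \eqref{down}, there is $L\ge4$, independent of $z$, such that with probability at least $1/2$ all coordinates $y_r$ of $Y_{n_0+p}$ satisfy $2^j/L\le\br{y_r}\le2^jL$. This property persists while the following observations fall in $(2^{l-1},2^l]$. For such $y$, part (b) gives $\sigma_1(y)\ge c2^j$, and $S_1(y)\le C2^j$. So \eqref{dens} is at least $c2^{-j}$ for $u\in(2^{l-1},2^l]$. Multiplying the last $p$ densities proves \eqref{minor}. \hfill$\square$

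\medskip
Under Assumption \ref{a4} we apply the splitting of Nummelin (1978) \cite{Nu} at every scale. Put $T=P^N$, $\mathcal N(z,\cdot)=\nu_{J(z)}$ and $G=T-\eta\mathcal N\ge0$. Since $\mathcal NW_s\ge2^{-s}W_s$, we have $GW_s\le(\omega(s)^N-\eta2^{-s})W_s$. Thus, with $\theta=1-\eta/2$, there is $s_1\in(0,s_0]$ such that
\begin{equation}\label{split}
GW_s\le\theta W_s\quad(s\le s_1),\qquad
T^n=G^n+\eta\sum_{t=0}^{n-1}G^t\mathcal NT^{n-1-t}.
\end{equation}

\subsection{Geometric ergodicity}

\begin{tw}\label{t1}
Consider the following statements.

(i) The process $\{Z_t\}$ is geometrically ergodic.

(ii) For some $s>0$ and some $n\ge1$,
\[
\limsup_{\|x\|\to\infty}\max_i\frac{E_{(i,x)}\br{Y_n}^s}{\br x^s}<1 .
\]

(iii) There are $s>0$, $\varrho<1$ and an invariant probability $\pi$ such that $|P^nh(z)-\pi h|\le C\varrho^n\br x^s$ for all $z$, $n$ and $|h|\le W_s$.

(iv) $\gamma<0$.

\noindent Under Assumptions \ref{a1}--\ref{a3}, (ii)$\Rightarrow$(iii)$\Rightarrow$(i). Under Assumptions \ref{a1}--\ref{a4}, all four statements are equivalent.
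\end{tw}

The theorem of \cite{RS} is the implication (ii)$\Rightarrow$(i) for $p=n=1$ and $s=2$. Indeed, for the standardized innovations used there,
\[
E_{(i,x)}X_1^2=\sum_ka_{ik}\big[(m_k+A_k)^2+\sigma_k^2+\Var(\iota_1^2)A_k^2\big](x),
\]
so their Assumption 8 is this case of (ii), and it implies linear growth. We have made explicit the independence and the local lower bound on $\sigma_k$, which their proof uses tacitly.

\medskip
\noindent Proof. We use Theorem 15.0.1 of Meyn and Tweedie \cite{MT}. For a $\varphi$-irreducible aperiodic chain, it states that the following two properties are equivalent.
\begin{itemize}
\item There are an invariant probability $\pi$ and a petite set $B'$, with $\pi(B')>0$, such that $\sup_{z\in B'}|P^n(z,B')-\pi(B')|$ decays geometrically.
\item There are a petite set $B$, constants $\lambda\in(0,1)$ and $C_0$, and a function $V$ with values in $[1,\infty]$, finite somewhere, such that
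\begin{equation}\label{drift}
PV\le\lambda V+C_0\mathbf 1_B .
\end{equation}
\end{itemize}
In that case there is $\varrho<1$ with $\sup_{|h|\le V}|P^nh(z)-\pi h|\le C\varrho^nV(z)$ wherever $V(z)<\infty$.

1. \emph{(ii)$\Rightarrow$(iii)$\Rightarrow$(i).} By Jensen's inequality, (ii) remains true when $s$ is decreased, so let $s\le s_0$. For some $\lambda\in(0,1)$ we have $P^nW_s\le\lambda^nW_s$ outside a bounded set. Then $\overline W=\sum_{t<n}\lambda^{-t}P^tW_s$ satisfies
\begin{equation}\label{Wbar}
W_s\le\overline W\le CW_s,\qquad P\overline W\le\lambda\overline W\ \text{ outside a bounded set}.
\end{equation}
By Lemma \ref{l1}, this gives \eqref{drift} with $V=\overline W$. Hence (iii) and (i) hold. From now on Assumption \ref{a4} is in force.

2. \emph{(ii)$\Leftrightarrow$(iv).} From \eqref{Wbar} we get $P^mW_s\le C\lambda^mW_s+C$ for all $m$. Jensen's inequality then gives $\gamma\le s^{-1}\log\lambda<0$.

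Conversely, let $\gamma<0$. For some $n$, the variable $U=\log(\br{Y_n}/\br x)$ satisfies $E_zU\le-c$ for all large $x$. By \eqref{jump}, $E_ze^{sU}\le1-cs+Cs^2$ for these $x$ and all small $s$. This gives (ii).

3. \emph{Averaging a drift function over scales.} It remains to prove (i)$\Rightarrow$(ii). Under (i), the function $\sup_n\varrho^{-n}\tv{P^n(z,\cdot)-\pi}$ is bounded on some bounded set $B'$ with $\pi(B')>0$. So \eqref{drift} holds for some $V$, about whose shape nothing is known yet.

By \eqref{jump}, for each $t$ the $P^t(z,\cdot)$-measure of any bounded set tends to zero as $\|x\|\to\infty$. Hence petite sets, and $B$ in particular, are bounded. Now $V\ge1$ and $P^nV\le\lambda^nV+C_0\sum_{t<n}P^t(\cdot,B)$. Therefore $TV\le(1+NC_0)V$, and $P^nV\le2\lambda^nV$ outside a bounded set depending on $n$.

Put $v_j=\nu_jV\ge1$. By \eqref{minor}, there is $C_1\ge2$ such that $v_l\le C_1V(z)$ whenever $|l-J(z)|\le1$. Integrating with respect to $\nu_j$ gives
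\begin{equation}\label{harn}
v_l\le C_1v_j\qquad(|l-j|\le1).
\end{equation}
As $V$ is finite somewhere, all $v_j$ are finite. Moreover, for every $n$,
\begin{equation}\label{dec}
E_{\nu_j}v_{J_n}\le C_1\nu_jP^nV\le2C_1\lambda^nv_j\qquad\text{for all large }j.
\end{equation}

4. \emph{The averages grow geometrically between any two scales.} The argument of \cite{MeT,JT} shows that a drift function grows away from the origin. We need growth relative to every intermediate scale, and \eqref{harn} supplies it.

Fix $n$ with $2C_1\lambda^n\le1/4$. Choose an integer $H\ge1$ such that $P_z(|J_n-J_0|\le H)\ge1/2$ for all $z$. By \eqref{dec}, there is $j_0$ such that every $j\ge j_0$ has an index $j'$ with
\[
|j'-j|\le H,\qquad v_{j'}\le v_j/2 .
\]
Let $j>l\ge j_0$, and repeat the move $j\mapsto j'$ until the index is at most $l$. The moves may go in either direction. Each one at least halves a finite quantity that cannot fall below $1$, so the procedure stops. It takes at least $(j-l)/H$ moves and ends in $(l-H,l]$. By \eqref{harn},
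\[
v_l\le C_1^H2^{-(j-l)/H}v_j .
\]
Indices below $j_0$ only change the constant, again by \eqref{harn}. With $\beta=\log_2C_1\ge1$ we obtain
\begin{equation}\label{growth}
c\,2^{(j-l)/H}\le v_j/v_l\le2^{\beta(j-l)}\qquad(0\le l\le j).
\end{equation}

5. \emph{Contraction from the measures $\nu_j$.} Let $s=\min(s_1,1/H)$. Treating $l\ge j$ and $l<j$ separately, we get from \eqref{growth}
\[
2^{s(l-j)}\le C\,v_l/v_j+(v_l/v_j)^{s/\beta}\qquad(j,l\ge0).
\]
By \eqref{dec} and Jensen's inequality, $\limsup_jE_{\nu_j}2^{s(J_n-j)}\le C\lambda^{ns/\beta}$, where $C$ does not depend on $n$. Put $\theta_1=\lambda^{Ns/\beta}<1$. Since $T^mW_s$ is locally bounded, there are finite constants $B_m$ such that, on the whole space,
\[
\mathcal NT^mW_s\le C\theta_1^mW_s+B_m\qquad(m\ge0).
\]

6. \emph{Contraction from every point.} Inserting the last bound into \eqref{split} gives
\[
T^nW_s\le\Big(\theta^n+C\sum_{t<n}\theta^t\theta_1^{\,n-1-t}\Big)W_s+\sum_{m<n}B_m .
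\]
The bracket tends to zero as $n\to\infty$, which proves (ii). \hfill$\square$

\subsection{Stationary tails and the spectral gap}

A random variable $\xi$ has a \emph{tail of positive decrease} (see \cite{BGT}) if, for some $C,\delta>0$,
\[
P(|\xi|>yu)\le Cy^{-\delta}P(|\xi|>u)\qquad(y,u\ge1).
\]
Gaussian, GED and Student variables have this property. When $\pi$ exists, $\|\cdot\|_2$, $(\cdot,\cdot)$ and the variance of a function refer to $L^2(\pi)$, and we put
\[
w_j=\pi(J=j),\qquad \bar w_j=\pi(J\ge j).
\]

\begin{tw}\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, the following statements are equivalent, and they imply (i)--(iv).

(v) An invariant probability exists, and under it $X_t$ has a tail of positive decrease.

(vi) An invariant probability $\pi$ exists, and there is $\varrho<1$ such that $\|P^nh-\pi h\|_2\le C\varrho^n\|h\|_2$ for all $n$ and all $h\in L^2(\pi)$.

\noindent If $\epsilon_t$ and $\iota_t$ have tails of positive decrease, then (i)--(vi) are all equivalent.
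\end{tw}

\noindent Proof. 1. \emph{Preliminaries.} Let $\pi$ be an invariant probability. From $\pi=\pi T$ and \eqref{minor},
\begin{equation}\label{w}
\pi\ge\eta w_j\nu_l\quad\text{and}\quad w_l\ge\eta w_j\qquad(|l-j|\le1).
\end{equation}
In particular all $w_j$ are positive. We claim that (v) is equivalent to
\begin{equation}\label{H}
\bar w_j\le Cw_j\qquad(j\ge0).
\end{equation}
Note that $P_\pi(|X_0|>2^j)\le\bar w_{j+1}\le pP_\pi(|X_0|>2^j)$. If (v) holds, then $\bar w_{j+H}\le\bar w_j/2$ for some $H$ and all $j\ge1$. So $\bar w_j\le2\sum_{j\le l<j+H}w_l\le Cw_j$ by \eqref{w}. Conversely, \eqref{H} gives $\bar w_{j+1}\le(1-1/C)\bar w_j$, and hence (v).

Next, \eqref{H} holds as soon as, for some $n$ and all large $j$,
\begin{equation}\label{flux}
P_\pi(J_0\ge j>J_n)\ge c\,\bar w_j .
\end{equation}
Indeed, the left side is at most $\sum_{j\le l<j+H}w_l+\bar w_j\sup_zP_z(|J_n-J_0|>H)$. The supremum is below $c/2$ for large $H$, and \eqref{w} bounds the sum by $Cw_j$.

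2. \emph{(v)$\Rightarrow$(vi).} For $h\in L^2(\pi)$ put $b_j=\nu_jh$ and
\[
D(h)=\Var h-\Var Th=\int\pi(dz)\int T(z,dz')\,\big(h(z')-Th(z)\big)^2 .
\]
By \eqref{minor} and Jensen's inequality, the inner integral is at least $\eta(b_l-Th(z))^2$ for both $l=J(z)$ and $l=J(z)+1$. So, whether or not (v) holds,
\begin{equation}\label{energy}
\|Th-b_J\|_2^2+\sum_jw_j(b_{j+1}-b_j)^2\le CD(h).
\end{equation}
We now use a discrete Hardy inequality, as for birth and death chains (Miclo, 1999 \cite{Mi}). By \eqref{H}, there is $\vartheta<1$ with $w_j\le C\vartheta^{2(j-l)}w_l$ for $l\le j$. Thus
\[
\sqrt{w_j}\,|b_j-b_0|\le C\sum_{l<j}\vartheta^{j-l}\sqrt{w_l}\,|b_{l+1}-b_l| .
\]
Young's convolution inequality and \eqref{energy} give $\|b_J-b_0\|_2^2\le CD(h)$. Therefore
\[
\Var Th\le\|Th-b_0\|_2^2\le C(\Var h-\Var Th).
\]
So $T$ contracts variances by the factor $C/(1+C)$, and (vi) follows.

3. \emph{(vi)$\Rightarrow$(v).} Choose $n$ with $C\varrho^n\le1/4$ and take $h=\mathbf 1_{\{J\ge j\}}$. Then $P_\pi(J_0\ge j,\,J_n\ge j)\le\bar w_j^2+\bar w_j/4$, which gives \eqref{flux}.

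4. \emph{(vi)$\Rightarrow$(i).} Let $s\le s_1$. By \eqref{split}, any bound $\tv{\nu_jT^m-\pi}\le2^{sj}q_m$, valid for all $j,m\ge0$, implies
\begin{equation}\label{transfer}
\tv{T^n(z,\cdot)-\pi}\le CW_s(z)\Big(\theta^n+\sum_{t<n}\theta^tq_{n-1-t}\Big).
\end{equation}
By (vi) and \eqref{w}, $\tv{\nu_jT^m-\pi}\le C\varrho^mw_j^{-1/2}\le C\varrho^m\eta^{-j/2}$. The left side is at most $1$, so we may raise this bound to a small positive power. This gives a geometric sequence $q_m$. As $\tv{P^n(z,\cdot)-\pi}$ is nonincreasing in $n$, (i) follows.

5. \emph{Overshoots.} Suppose now that $\epsilon_t$ and $\iota_t^2$ have tails of positive decrease, with a common exponent $\delta$. Condition on $Q_1=k$ and $Y_0=x$, where $\br x\le R$. We claim that
\begin{equation}\label{over}
P(|X_1|>yR)\le Cy^{-\delta}P(|X_1|>R)\qquad(y\ge1),
\end{equation}
uniformly in $k$, $x$ and $R$. Put $u=(1+M)R$, so that $u\ge\sigma_k(x)$ and $u\ge A_k(x)$. It suffices to take $y\ge3(1+M)$. Then
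\begin{align*}
P(|X_1|>yR)&\le P(\sigma_k|\epsilon_1|>yR/3)+P(A_k\iota_1^2>yR/3)\\
&\le Cy^{-\delta}\big[P(\sigma_k|\epsilon_1|>u)+P(A_k\iota_1^2>u)\big].
\end{align*}
Each of the events $\{\sigma_k|\epsilon_1|>u,\ \iota_1^2\le1\}$ and $\{A_k\iota_1^2>u,\ |\epsilon_1|\le1\}$ implies $|X_1|>R$. Independence now gives \eqref{over}.

6. \emph{(i)$\Rightarrow$(v).} By Theorem \ref{t1}, \eqref{Wbar} holds with some $s<\delta$. Let $j$ be large, $R=2^{j-1}$ and $\tau=\min\{t\ge0:J_t<j\}$. If $J(z)\ge j$, then $R^sP_z(\tau>t)\le\lambda^t\overline W(z)$, so $E_z\tau\le C(\|x\|/R)^s$. We decompose the stationary chain at its last visit to $\{J<j\}$ and use \eqref{over}:
\begin{align*}
\bar w_j&=E_\pi\big[E_{Z_1}\tau;\ J_0<j\le J_1\big]\\
&\le CE_\pi\big[(|X_1|/R)^s;\ J_0<j\le J_1\big]\le CP_\pi(J_0<j\le J_1).
\end{align*}
By stationarity, the last probability equals $P_\pi(J_1<j\le J_0)$. This is \eqref{flux} with $n=1$. \hfill$\square$

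\subsection{Polynomial ergodicity}

The stationary law also determines the rate when its tail is logarithmic.

\begin{tw}\label{t3}
Let Assumptions \ref{a1}--\ref{a4} hold. Suppose that an invariant probability $\pi$ exists and that $c\le(1+j)^{1+\alpha}w_j\le C$ for some $\alpha>0$ and all $j$. Then, for every $s>0$, every $z$ and all $n\ge1$,
\[
\tv{P^n(z,\cdot)-\pi}\le C_s\br x^sn^{-\alpha/2}.
\]
The rate is exact: $\sup_{J(z)=0}\tv{P^n(z,\cdot)-\pi}\ge c\,n^{-\alpha/2}$.
\end{tw}

\noindent Proof. The upper bound uses the method of weak Poincar\'e inequalities \cite{RW,ALPW}. The lower bound estimates a capacity through a sector-type inequality, in the spirit of \cite{GL}.

1. \emph{Decay of variances.} Let $|h|\le1$ and $u\ge1$. By \eqref{energy} and the Cauchy--Schwarz inequality,
\[
w_j(b_j-b_0)^2\le CD(h)\,w_j\sum_{l<j}w_l^{-1}\le CjD(h).
\]
Summing over $j\le u$ and using $\pi(J>u)\le Cu^{-\alpha}$, we get
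\[
\Var h\le D(h)+\|Th-b_0\|_2^2\le Cu^2D(h)+Cu^{-\alpha}.
\]
Optimizing over $u$ gives $D(h)\ge c(\Var h)^{1+2/\alpha}$. The adjoint $T^*$ is also a Markov operator preserving $\pi$, and
\[
\Var h-\Var T^*h=D(T^*h)+\|h-TT^*h\|_2^2\ge D(T^*h).
\]
So both $e_n=\Var T^nh$ and $e_n=\Var T^{*n}h$ satisfy $e_0\le1$ and $e_n-e_{n+1}\ge ce_{n+1}^{1+2/\alpha}$. Considering the cases $e_{n+1}\ge e_n/2$ and $e_{n+1}<e_n/2$, we find $e_{n+1}^{-2/\alpha}\ge e_n^{-2/\alpha}+c$. Hence $e_n\le C(1+n)^{-\alpha/2}$.

2. \emph{The upper bound.} By \eqref{w}, $h_j=\eta w_j\,d\nu_j/d\pi$ takes values in $[0,1]$. With $k=\lfloor m/2\rfloor$, step 1 gives
\[
\eta w_j|\nu_jT^mh-\pi h|
=\big|\big(T^{*k}h_j-\pi h_j,\ T^{m-k}h-\pi h\big)\big|\le C(1+m)^{-\alpha/2}.
\]
Since $1/w_j\le C_s2^{sj}$, the upper bound follows from \eqref{transfer}.

3. \emph{A capacity.} Fix an integer $u\ge1$ and put $F(j)=\min\{1,(j-u)^+/u\}$. Let $h(z)$ be the probability that the chain with kernel $T$, started at $z$, enters $\{J\ge2u\}$ before $\{J=0\}$, time zero included. Then $h=F(J)$ on these two sets and $h=Th$ elsewhere. As $\pi(h-Th)=0$,
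\[
\mathcal C:=(h,h-Th)=(F(J),h-Th)=\int_{\{J=0\}}Th\,d\pi .
\]
Also $D(h)=2\mathcal C-\|h-Th\|_2^2\le2\mathcal C$.

Write $\Delta=|J_N-J_0|$ and $\Delta_F=F(J_N)-F(J_0)$. By \eqref{jump},
\[
E_\pi\Delta_F^2\le u^{-2}E_\pi[\Delta^2;J_0>u/2]+P_\pi(\Delta\ge u/2)\le Cu^{-2-\alpha}.
\]
Let $b_j=\nu_jh$ and $\Phi(j)=\sum_{l<j}b_l(F(l+1)-F(l))$, a bounded function. Stationarity gives $\mathcal C=E_\pi[h(Z_N)\Delta_F]$ and $E_\pi[\Phi(J_N)-\Phi(J_0)]=0$. Therefore
\[
\mathcal C=E_\pi\big[(h(Z_N)-b_{J_0})\Delta_F\big]
+E_\pi\big[b_{J_0}\Delta_F-\Phi(J_N)+\Phi(J_0)\big].
\]
For the first term, $E_\pi(h(Z_N)-b_{J_0})^2=D(h)+\|Th-b_J\|_2^2\le CD(h)$.

The second integrand is bounded in absolute value by $|\Delta_F|\sum_{l\in I}|b_{l+1}-b_l|$, where $I=\{l:\min(J_0,J_N)\le l<\max(J_0,J_N)\}$. By \eqref{jump} and the hypothesis on $w_j$,
\[
E_\pi[\Delta;\ l\in I]\le C\sum_jw_je^{-\kappa|j-l|/2}\le Cw_l .
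\]
The Cauchy--Schwarz inequality and \eqref{energy} then give
\[
E_\pi\Big(\sum_{l\in I}|b_{l+1}-b_l|\Big)^2\le\sum_l(b_{l+1}-b_l)^2E_\pi[\Delta;\ l\in I]\le CD(h).
\]
Altogether $\mathcal C^2\le Cu^{-2-\alpha}D(h)$, and so $\mathcal C\le Cu^{-2-\alpha}$.

4. \emph{The lower bound.} Decomposing at the last visit of the $T$-chain to $\{J=0\}$ gives $P_\pi(J_0=0,\ J_{nN}\ge2u)\le n\mathcal C$. For $\pi_0=\pi(\cdot\mid J=0)$ we obtain
\[
\tv{\pi_0T^n-\pi}\ge\bar w_{2u}-n\mathcal C/w_0\ge cu^{-\alpha}-Cnu^{-2-\alpha}.
\]
Take $u=\lceil L\sqrt n\rceil$ with a large constant $L$. The claim follows, because $\tv{\pi_0P^n-\pi}\ge\tv{\pi_0T^n-\pi}$. \hfill$\square$

\medskip
We now make the results explicit for a family of order one. Let Assumptions \ref{a1} and \ref{a2} hold, with $f,g$ bounded and $a_{11}>0$. Put $U_t=1+\log\br{X_t}$ and consider
\begin{equation}\label{family}
X_t=\br{X_{t-1}}\,e^{r(U_{t-1})}\xi_t,\qquad
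\xi_t=\mu_{Q_t}+\varsigma_{Q_t}\epsilon_t+\beta_{Q_t}\iota_t^2,
\end{equation}
where $\varsigma_k>0$, $\beta_k\ge0$, and $r$ is bounded and Borel. Assumptions \ref{a3} and \ref{a4} then hold. Let $\zeta_t=\log|\xi_t|$. For stationary $\{Q_t\}$, put $\bar\zeta=E\zeta_t$ and $\Sigma=\lim_nn^{-1}\Var\sum_{t=1}^n\zeta_t$. Conditioning on $\{Q_t\}$ shows that $\Sigma>0$.

\begin{cor}\label{c1}
(a) Suppose that $\sup_{|y|\le1}|r(u+y)-r(u)|\to0$ as $u\to\infty$, as for $r(u)=\sin\sqrt u$. Then \eqref{family} is geometrically ergodic if and only if $\bar\zeta+\limsup_{u\to\infty}r(u)<0$.

(b) Suppose that $\bar\zeta=0$ and $r(u)=-(1+\alpha)\Sigma/(2u)$ with $\alpha>0$. Then Theorem \ref{t3} applies, and the exact rate is $n^{-\alpha/2}$.
\end{cor}

\noindent Proof. 1. We have $U_t=\max\{1,U_{t-1}+r(U_{t-1})+\zeta_t\}$, and $|\zeta_t|$ has an exponential moment by the proof of Lemma \ref{l1}. In case (a), dominated convergence gives, for fixed $n$ and $U_0\to\infty$,
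\[
E_z(U_n-U_0)=E_z\sum_{t=1}^n\zeta_t+nr(U_0)+o(1).
\]
Thus $\gamma=\bar\zeta+\limsup r$, and Theorem \ref{t1} applies.

2. For (b), put $b=1+\alpha$. We use Lyapunov functions of the type in Lo and Wade (2017) \cite{LW}. Solving two Poisson equations for $\{Q_t\}$, we find $\chi,\psi\ge0$ such that $d=\zeta_1+\chi(Q_1)-\chi(Q_0)$ satisfies
\[
E[d\mid Q_0]=0,\qquad E[d^2+\psi(Q_1)-\psi(Q_0)\mid Q_0]=\Sigma .
\]
For $q\ge2$ let $\Psi_q=(U+\chi)^q+\frac12q(q-1)\psi\,(U+\chi)^{q-2}$. Outside an event of probability $O(e^{-cU})$, the increment of $U+\chi$ is $d-b\Sigma/(2U)$. Taylor's formula yields
\[
P\Psi_q-\Psi_q=\tfrac12q\Sigma(q-1-b)U^{q-2}+O(U^{q-3}).
\]
For $2\le q<b+1$, this is at most $-cU^{q-2}+C\mathbf 1_B$ with $B$ bounded, hence small. By Theorem 14.0.1 of \cite{MT}, such a drift inequality implies that $\pi$ exists and $\pi(U^{q-2})<\infty$. In particular $\pi(U^{b-2})<\infty$. So, for $\Psi=\Psi_{b+1}$, the function $P\Psi-\Psi=O(U^{b-2})$ is $\pi$-integrable.

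3. Let $\Lambda_j=(j\log2)^{b+1}$, and let $\mathcal E_j$ be the event that exactly one of $\Psi(Z_0)$ and $\Psi(Z_1)$ exceeds $\Lambda_j$. Stationarity, applied to $\min(\Psi,\Lambda_j)$, gives
\[
\Gamma_j:=\int_{\{\Psi\le\Lambda_j\}}(P\Psi-\Psi)\,d\pi
=E_\pi\big[|\Psi(Z_1)-\Lambda_j|;\ \mathcal E_j\big].
\]
Note that $\Psi^{1/(b+1)}=J\log2+O(1)$. For a large fixed $L$, one step leads from $\{J=j-L\}$ into $\{J\ge j+L\}$ with probability at least $c$. Such a step realizes $\mathcal E_j$ with $\Psi(Z_1)-\Lambda_j\ge cj^b$. On the other hand, on $\mathcal E_j$ we have $|J_1-J_0|\ge|J_0-j|-C$ and $|\Psi(Z_1)-\Lambda_j|\le Cj^b(1+|J_1-J_0|)^{b+1}$. By \eqref{w} and \eqref{jump}, for large $j$,
\begin{equation}\label{Gamma}
cj^bw_j\le\Gamma_j\le Cj^b\sum_lw_le^{-c|l-j|}.
\end{equation}
By step 2, $\Gamma_j$ has a finite limit $\Gamma\ge0$. Hence $w_j\le C(1+j)^{-b}$.

4. Suppose that $\Gamma=0$. Then, using \eqref{w},
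\[
\Gamma_j=-\int_{\{\Psi>\Lambda_j\}}(P\Psi-\Psi)\,d\pi\le C\sum_{l\ge j}l^{b-2}w_l .
\]
The finite positive numbers $M_j=\sup_{l\ge j}l^bw_l$ would satisfy $M_j\le CM_j/j$ for all large $j$, which is impossible.

So $\Gamma>0$, and the sum in \eqref{Gamma} is at least $cj^{-b}$. By the upper bound on $w_l$, the terms with $|l-j|>L'$ contribute at most half of this amount if $L'$ is a large constant. By \eqref{w}, the other terms add up to at most $Cw_j$. Hence $w_j\ge cj^{-b}$. \hfill$\square$

\section{Summary and remarks}

For non-degenerate skewed SV-CHARME models, the contraction condition of \cite{RS} becomes necessary as well as sufficient once the power and the number of steps are left free. For the usual innovation laws, geometric ergodicity is also equivalent to an $L^2$ spectral gap and to positive decrease of the stationary tail. Every polynomial rate occurs on the boundary $\gamma=0$.

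Neither (a) nor (b) can be removed from Assumption \ref{a4}, as the following examples show. In both, $p=1$ and the innovations are standard Gaussian.

First, the model $X_t=X_{t-1}-2\operatorname{sgn}X_{t-1}+\epsilon_t+\iota_t^2$ violates only (b). It has $\gamma=0$, and yet \eqref{drift} holds with $V=e^{s|x|}$ for small $s$.

Second, let $K=2$ and $a_{ik}=1/2$, and let $\xi_t=\varsigma\epsilon_t+\iota_t^2$ with $\varsigma$ so large that $E\log|\xi_t|>0$. Put $\mathcal G=\bigcup_{n\ge2}[n^3,n^3+n]$. Let $X_t=\xi_t$ if $Q_t=2$ and $\log\br{X_{t-1}}\notin\mathcal G$, and let $X_t=\br{X_{t-1}}\xi_t$ otherwise. Only (a) fails. Starting from the midpoints of the intervals of $\mathcal G$ shows that $\gamma>0$. Let $\phi(0)=0$, with $\phi'=-1$ on $\bigcup_{n\ge2}[n^3-n,n^3+2n]$ and $\phi'=1$ elsewhere. Then $\phi\ge0$ and $\phi(u)\to\infty$. For $V=\exp\{s\phi(\log\br x)\}$, the ratio $PV/V$ tends to $E|\xi_1|^{-s}$ as $\log\br x\to\infty$ within $\mathcal G$. Outside $\mathcal G$, its upper limit is at most $\frac12Ee^{s|\log|\xi_1||}$. Both numbers are below $1$ for small $s$, so this model is geometrically ergodic although $\gamma>0$.

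Degenerate models of these two kinds therefore need a different criterion, and we leave its form open.

\end{document}
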